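\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Den}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}

\title{Lipschitz synthesis for phase retrievable matrix frames\\ and a Kirszbraun theorem for mixed states}
\author{Claude}
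\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized phase retrievable frame determines every positive semidefinite matrix of rank at most $r$, with a positive lower Lipschitz bound. We determine how much of this stability can be kept by a reconstruction map that is defined on all noisy data, is exact on clean data, and returns positive semidefinite matrices of rank at most $R\ge r$. With the Euclidean norm on the data, the worst loss over all frames is of order $\kappa=(R+1)/(R+1-r)$ in the nuclear norm, and is exactly $\sqrt\kappa$ in the Frobenius norm. In the nuclear norm, keeping the rank therefore costs a factor of order $r$, while doubling it costs an absolute constant. For $R=2r$ the loss in the Schatten $p$ norm is bounded in $r$ if and only if $p\le2$. The main step is a Kirszbraun theorem for mixed quantum states. Every Lipschitz map from a subset of a Hilbert space into the density matrices with the trace distance extends to the whole space, with density matrices as values and with its Lipschitz constant multiplied by at most $500$, in every dimension. The proof restores positivity inside a convex program, since no retraction onto the positive cone has a dimension-free Lipschitz constant.
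\end{abstract}

\section{Introduction}
Let $\Sym(\C^n)$ be the real vector space of Hermitian $n\times n$ matrices, and let $S^{k,l}(\C^n)$ consist of those with at most $k$ positive and at most $l$ negative eigenvalues. We write $\Pos_n=S^{n,0}(\C^n)$ for the positive semidefinite cone and $\Den_n$ for its elements of trace one, the density matrices. The Schatten norms are denoted $\|\cdot\|_p$, $1\le p\le\infty$, and $\langle z,w\rangle_\R=\Re\tr(z^*w)$. The map $x\mapsto xx^*$ identifies $\C^{n\times r}/U(r)$ with $S^{r,0}(\C^n)$. As in the work of Balan and Dock \cite{BD}, a family $\{A_j\}_{j=1}^m\subset\Sym(\C^n)$ with positive definite sum is called a \emph{frame} for $\C^{n\times r}$. It is \emph{generalized phase retrievable} when the analysis map
\begin{equation}
\beta:\C^{n\times r}/U(r)\to\R^m,\qquad \beta_j(x)=\langle A_j,xx^*\rangle_\R
\end{equation}
is injective. In that case the squared lower Lipschitz bounds
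\begin{equation}
a_{0,p}:=\inf_{xx^*\ne yy^*}\frac{\|\beta(x)-\beta(y)\|_2^2}{\|xx^*-yy^*\|_p^2}
\end{equation}
are positive. This is proved in \cite{BD}, where $a_{0,2}$ is also reduced to a family of eigenvalue problems.

These bounds control the inverse of $\beta$ only on its range, and noisy data need not lie there. A nearest point estimator is defined on all data, but is in general discontinuous. We call $\omega:\R^m\to S^{R,0}(\C^n)$ a \emph{synthesis map} of rank $R$ if $\omega(\beta(x))=xx^*$ for all $x\in\C^{n\times r}$, and we seek one for which
\begin{equation}\label{synthesis}
\|\omega(u)-\omega(v)\|_p\le\frac{\Lambda}{\sqrt{a_{0,p}}}\,\|u-v\|_2\qquad\text{for all }u,v\in\R^m .
\end{equation}
Necessarily $\Lambda\ge1$. For $1\le r\le R$, let $\Lambda_p(r,R)$ be the infimum of those $\Lambda$ for which every generalized phase retrievable frame, for all $n\ge r$ and all $m$, has such a map.

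For classical phase retrieval, where $r=R=1$, Balan and Zou \cite{BZ} obtained \eqref{synthesis} in the nuclear norm with $\Lambda=4+3\sqrt2$. They extend the inverse by Kirszbraun's theorem \cite{Kir} and then retract onto $S^{1,0}(\C^n)$. Kirszbraun's theorem is used in a similar way for compressed sensing in \cite{CDPW}. Recent work on higher rank, such as \cite{CI,SX}, concerns the stability of the analysis map. For synthesis in higher rank, passing through the Frobenius norm loses a factor $\sqrt r$, so an extension theorem for other norms is needed. Ball \cite{Ball} proved one for $2$-uniformly convex targets, which include the Schatten classes with $1<p\le2$ \cite{BCL}, and asked about the target $L_1$. His question was answered in 2026 by Naor \cite{Naor26}, and another proof for $\ell_1$ is given in \cite{OAI}. Jiao, Luo and Wu \cite{JLW} have proved the related sharp metric cotype inequality for the trace class. These endpoint results concern whole linear spaces. The extension property does not pass to convex subsets, and it fails even for a closed subspace of $\ell_1$ \cite[Theorem 1.17]{MN}. Moreover the usual way of restoring positivity, discarding the negative eigenvalues, has no dimension-free Lipschitz bound in the nuclear norm \cite{Davies}.

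Throughout we put
\begin{equation}
\kappa:=\frac{R+1}{R+1-r},
\end{equation}
so that $\kappa=r+1$ for $R=r$ and $\kappa\le2$ for $R\ge2r-1$. Our contributions are the following.
\begin{itemize}
\item In Section \ref{sec:center} we introduce a center for probability measures on $\Pos_n$, computed from a convex program. Theorem \ref{thm:center} shows that it satisfies a variance inequality in the nuclear norm, with a constant independent of $n$.
\item In Section \ref{sec:extension}, Theorem \ref{thm:extension} extends Lipschitz maps from subsets of a Hilbert space into $(\Pos_n,\|\cdot\|_1)$ and $(\Den_n,\|\cdot\|_1)$ without leaving these sets. The Lipschitz constant grows by factors of at most $250$ and $500$ respectively.
\item In Section \ref{sec:synthesis} we show that synthesis for matrix frames is equivalent to the general extension problem for maps into $S^{r,0}(\C^n)$. Theorem \ref{thm:synthesis} then gives $\kappa/5\le\Lambda_1(r,R)\le C\kappa$ and $\Lambda_2(r,R)=\sqrt\kappa$. It also shows that $\sup_r\Lambda_p(r,2r)$ is finite exactly when $p\le2$.
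\end{itemize}

Quantum tomography is the reason for insisting on positivity and on the nuclear norm. An estimate of a state predicts probabilities only if it is itself a density matrix. For two states, $\frac12\|\rho-\rho'\|_1$ is the largest difference between the probabilities that they assign to an event. Corollary \ref{cor:states} shows that whenever Euclidean data determine a family of states of rank at most $r$ with a lower Lipschitz bound in this distance, there is an estimator that always returns a state of rank at most $2r$ and is as stable as possible up to an absolute constant.

We point out some conventions. The letters $c,C$ denote positive absolute constants. A Hermitian matrix is split as $Y=Y_+-Y_-$ with both parts positive semidefinite, and $\re y=(y+y^*)/2$ is the Hermitian part of $y$, not its entrywise real part. A \emph{measure} is always a finitely supported probability measure, and all domains are nonempty.

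\section{Stable centers of positive semidefinite matrices}\label{sec:center}
Our extensions will be built by averaging. The following definition isolates the property of the average that is needed. It is modeled on the martingale inequalities of \cite{Ball,MN}.

\begin{definition}\label{def:center}
Let $\K$ be a closed convex subset of a finite dimensional normed space. A map $B$ from the measures on $\K$ to $\K$ is a \emph{stable center} with constant $\Gamma$ if for each $Z\in\K$ there is a real function $\Phi_Z$ of measures such that
\begin{equation}\label{size}
\|B(\mu)-Z\|^2\le\Phi_Z(\mu)\le\Gamma^2\Big(\int\|X-Z\|\,d\mu(X)\Big)^2
\end{equation}
and, for every finite convex combination $\mu=\sum_it_i\mu_i$,
\begin{equation}\label{variance}
\sum_it_i\|B(\mu_i)-B(\mu)\|^2\le\sum_it_i\Phi_Z(\mu_i)-\Phi_Z(\mu).
\end{equation}
\end{definition}

By \eqref{size}, the center of the point mass at $Z$ is $Z$. The following example is a restatement of known uniform convexity.

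\begin{proposition}\label{prop:mean}
For $1<p\le2$ the mean is a stable center on $(\Pos_n,\|\cdot\|_p)$ with constant $(p-1)^{-1/2}$.
\end{proposition}
\begin{proof} See \ref{pf:mean}. \end{proof}

At $p=1$ we replace the mean by a nonlinear average, a strategy that we take from the work on $\ell_1$ in \cite{OAI}. Our average is defined variationally.

\begin{definition}
For $\sigma\in\Sym(\C^n)$ and $w\in\C^{n\times n}$ let
$M(\sigma,w)=\left[\begin{smallmatrix}\sigma&w\\ w^*&0\end{smallmatrix}\right]$.
Given a measure $\mu$ on $\Pos_n$, define for $(\sigma,y)\in\Pos_n\times\C^{n\times n}$
\begin{equation}\label{program}
F_\mu(\sigma,y)=\int\tr M(\sigma,y-X)_-\,d\mu(X)+\frac14\tr\sigma+\frac1{16}\tr(\re y)_- .
\end{equation}
\end{definition}

The function $F_\mu$ is convex. Since $2\|w\|_1\le\|M(\sigma,w)\|_1=\tr\sigma+2\tr M(\sigma,w)_-$, we have
\begin{equation}\label{coercive}
2\int\|y-X\|_1\,d\mu\le\int\|M(\sigma,y-X)\|_1\,d\mu\le4F_\mu(\sigma,y),\qquad \tr\sigma\le4F_\mu(\sigma,y).
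\end{equation}
Hence $F_\mu$ attains its minimum, which we denote $\Psi(\mu)$. The central estimate of the paper is that it grows quadratically away from this minimum, as seen through the positive part of $\re y$.

\begin{proposition}\label{prop:growth}
If $(\sigma,y)$ minimizes $F_\mu$, then for all $(\sigma',y')\in\Pos_n\times\C^{n\times n}$
\begin{equation}
\|(\re y')_+-(\re y)_+\|_1^2\le86^2\,F_\mu(\sigma',y')\big(F_\mu(\sigma',y')-\Psi(\mu)\big).
\end{equation}
\end{proposition}
\begin{proof} See \ref{pf:growth}. \end{proof}

In particular $B(\mu):=(\re y)_+$ does not depend on the choice of minimizer.

\begin{theorem}\label{thm:center}
For every $n$, the map $B$ is a stable center on $(\Pos_n,\|\cdot\|_1)$ with constant $250$.
\end{theorem}
\begin{proof} See \ref{pf:center}. \end{proof}

\begin{remark}
For $n=1$ the first two terms of \eqref{program} add up to $\int(|y-X|^2+\sigma^2/4)^{1/2}d\mu-\sigma/4$. This is a joint estimate of location and scale in the spirit of Huber \cite{Huber}, or a geometric quantile in the sense of Chaudhuri \cite{Cha}. For matrices, the scale $\sigma$ occupies only one diagonal block. This allows us to control changes in $\sigma$ as well as in $y$, and so makes room for the small third term. That term is not there to force $\re y\ge0$. Its purpose is that its convexity bounds the amount by which $Y\mapsto Y_+$ fails to be Lipschitz; see Lemma \ref{lem:gap}.
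\end{remark}

\section{Lipschitz extension with positivity and rank constraints}\label{sec:extension}
A stable center yields an extension theorem with the same constant. The duality and the use of reversible Markov chains in the proof are due to Ball \cite{Ball}; we give a direct version for Hilbert domains.

\begin{proposition}\label{prop:extend}
Suppose that $\K$ has a stable center with constant $\Gamma$. Then every $L$-Lipschitz map from a subset of a real Hilbert space $\mathcal H$ to $\K$ has a $\Gamma L$-Lipschitz extension $\mathcal H\to\K$.
\end{proposition}
\begin{proof} See \ref{pf:extend}. \end{proof}

\begin{theorem}\label{thm:extension}
Let $E$ be a subset of a real Hilbert space $\mathcal H$, and let $f:E\to(\Pos_n,\|\cdot\|_1)$ be $L$-Lipschitz.
\begin{enumerate}[(i)]
\item The map $f$ has a $250L$-Lipschitz extension $\mathcal H\to\Pos_n$.
\item If $f(E)\subset\Den_n$, then $f$ has a $500L$-Lipschitz extension $\mathcal H\to\Den_n$.
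\item Both statements hold also for the positive trace class operators and the density operators on a separable Hilbert space.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:extension}. \end{proof}

Finitely many Hermitian matrices can be translated into $\Pos_n$, so (i) contains the same statement for the linear target $\Sym(\C^n)$, and by taking diagonals for $\ell_1^n$. One might hope to go in the other direction by composing with a retraction, as in \cite{BZ}. The triangular truncation argument behind \cite{Davies} rules this out, as we record for completeness.

\begin{proposition}\label{prop:noretract}
If $\Pi_n:\Sym(\C^n)\to\Pos_n$ is the identity on $\Pos_n$ and is $L_n$-Lipschitz in the nuclear norm, then $L_n\to\infty$.
\end{proposition}
\begin{proof} See \ref{pf:noretract}. \end{proof}

Once positivity is secured, the rank can be lowered by a separate step.

\begin{proposition}\label{prop:rank}
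For $1\le r\le R$ and $1\le p\le\infty$ there is a map $\Theta:\Pos_n\to S^{R,0}(\C^n)$ which is the identity on $S^{r,0}(\C^n)$ and is $C\kappa^{1/p}$-Lipschitz for $\|\cdot\|_p$. For $p=2$ it can be chosen $\sqrt\kappa$-Lipschitz.
\end{proposition}
\begin{proof} See \ref{pf:rank}. \end{proof}

The construction adapts the retraction of \cite{BZ}, which subtracts the second largest eigenvalue.

\section{Computation of synthesis bounds}\label{sec:synthesis}
A synthesis map extends the inverse of a map that is linear in $xx^*$. It turns out that this linearity gives no advantage in the worst case.

\begin{proposition}\label{prop:universal}
The number $\Lambda_p(r,R)$ is the least $\Lambda$ with the following property: for all $d$ and $n$, every $1$-Lipschitz map from a subset of Euclidean $\R^d$ to $(S^{r,0}(\C^n),\|\cdot\|_p)$ has a $\Lambda$-Lipschitz extension $\R^d\to S^{R,0}(\C^n)$.
\end{proposition}
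\begin{proof} See \ref{pf:universal}. \end{proof}

\begin{theorem}\label{thm:synthesis}
Let $1\le r\le R$ and $\kappa=(R+1)/(R+1-r)$.
\begin{enumerate}[(i)]
\item In the nuclear norm,
\begin{equation}
\tfrac15\kappa\le\Lambda_1(r,R)\le C\kappa .
\end{equation}
In particular $\Lambda_1(r,r)$ is of order $r$, while $\Lambda_1(r,2r)$ is bounded by an absolute constant.
\item In the Frobenius norm,
\begin{equation}
\Lambda_2(r,R)=\sqrt\kappa .
\end{equation}
\item For $1<p<2$,
\begin{equation}
\tfrac15\kappa^{1/p}\le\Lambda_p(r,R)\le C(p-1)^{-1/2}\kappa^{1/p}.
\end{equation}
\item For $2<p\le\infty$,
\begin{equation}
\frac{c\,r^{1/2-1/p}}{\sqrt{\log 2r}}\le\Lambda_p(r,R)\le(2r)^{1/2-1/p}\sqrt\kappa .
\end{equation}
Thus for $p>2$ no choice of $R$ gives a bound independent of $r$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{pf:synthesis}. \end{proof}

The upper bound in (i) uses neither the linearity of the measurements nor the presence of all matrices of rank $r$. It is also compatible with normalizing the trace.

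\begin{corollary}\label{cor:states}
Let $\mathcal S\subset\Den_n\cap S^{r,0}(\C^n)$, let $a>0$, and let $\gamma:\mathcal S\to\R^m$ satisfy $\|\gamma(\rho)-\gamma(\rho')\|_2^2\ge a\|\rho-\rho'\|_1^2$ on $\mathcal S$. Then there is a map $\omega:\R^m\to\Den_n\cap S^{2r,0}(\C^n)$ with $\omega(\gamma(\rho))=\rho$ on $\mathcal S$ and
\[
\|\omega(u)-\omega(v)\|_1\le Ca^{-1/2}\|u-v\|_2\qquad\text{for all }u,v\in\R^m .
\]
\end{corollary}
\begin{proof} See \ref{pf:states}. \end{proof}

\begin{remark}
Suppose that $A_j\ge0$, $\sum_jA_j=I$, and the frame is generalized phase retrievable. For $r>1$ the map $\alpha=(\beta_j^{1/2})_j$ has no lower Lipschitz bound in the Bures--Wasserstein distance \cite{BD}. On states, however, $0\le\alpha_j\le1$, so that $\|\beta(x)-\beta(y)\|_2\le2\|\alpha(x)-\alpha(y)\|_2$. Corollary \ref{cor:states} therefore applies to $\alpha$, whose best constant $a$ is at least $a_{0,1}/4$.
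\end{remark}

\section{Conclusion}
The dimension-free synthesis theorem for pure states persists for mixed states in the trace distance, provided that the output may have twice the rank of the signal. Positivity costs only an absolute constant (Theorem \ref{thm:extension}), although it cannot be restored afterwards by a retraction at that cost. The price of a tighter rank constraint is determined up to absolute constants in the nuclear norm and exactly in the Frobenius norm (Theorem \ref{thm:synthesis}). The lower bounds concern the worst frame, and particular frames may do better. Our upper bound for $1<p<2$ is not uniform as $p\to1$, and for $p>2$ a gap of order $\sqrt{\kappa\log 2r}$ remains. Finally, the synthesis maps are obtained by duality and compactness, and we do not give an efficient algorithm for evaluating them.

\appendix
\section{Proofs for Section \ref{sec:center}}

\subsection{Proof of Proposition \ref{prop:mean}}\label{pf:mean}
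\begin{proof}
For $1<p\le2$ it is shown in \cite{BCL} that
\[
\|X+Y\|_p^2+\|X-Y\|_p^2\ge2\|X\|_p^2+2(p-1)\|Y\|_p^2 .
\]
Thus $t\mapsto\|X+tY\|_p^2-(p-1)t^2\|Y\|_p^2$ is convex. If $J$ is a subgradient of $\|\cdot\|_p^2$ at $X$, it follows that
$\|X+Y\|_p^2\ge\|X\|_p^2+\langle J,Y\rangle_\R+(p-1)\|Y\|_p^2$.
With $B$ the mean, take $X=B(\mu)-Z$ and $Y=B(\mu_i)-B(\mu)$, and average over $i$. This gives \eqref{variance} for $\Phi_Z(\mu)=\|B(\mu)-Z\|_p^2/(p-1)$. The triangle inequality gives \eqref{size}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:growth}}\label{pf:growth}
For an orthogonal projection $P$ and a Hermitian matrix $Y$, put $P^\perp=I-P$ and
\[
\gap(P,Y)=\tr Y_-+\tr(PY)=\tr(PY_+)+\tr(P^\perp Y_-)\ge0 .
\]
If the gap vanishes then $PY_+=P^\perp Y_-=0$, and so $PY=YP=-Y_-$. We need two lemmas. The first inequality below is a relative of the bound $\|xx^*-yy^*\|_1\le\|x-y\|_2\|x+y\|_2$ used in \cite{BD}.

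\begin{lemma}\label{lem:gap}
If $\gap(P,Y)=0$ and $\gap(P,Y')=b$, then
\begin{align}
\|P(Y'-Y)P^\perp\|_1&\le\sqrt{b\,\|Y'\|_1},\label{corner}\\
\|Y'_+-Y_+\|_1&\le2\|Y'-Y\|_1+b+2\sqrt{b\,\tr Y'_-}.\label{pospart}
\end{align}
\end{lemma}
\begin{proof}
For $H\ge0$, H\"older's inequality gives
\begin{equation}\label{holder}
\|PHP^\perp\|_1\le\|PH^{1/2}\|_2\|H^{1/2}P^\perp\|_2=\sqrt{\tr(PH)\tr(P^\perp H)} .
\end{equation}
Since $PYP^\perp=0$, the left side of \eqref{corner} is at most
$\sqrt{\tr(PY'_+)\tr Y'_+}+\sqrt{\tr(P^\perp Y'_-)\tr Y'_-}$. The Cauchy--Schwarz inequality now gives \eqref{corner}. Next, since $PYP=-Y_-$,
\[
Y'_--Y_-=\big(PY'_+P+P^\perp Y'_-P^\perp\big)+\big(PY'_-P^\perp+P^\perp Y'_-P\big)-P(Y'-Y)P .
\]
The first bracket has nuclear norm $b$. By \eqref{holder} the second has nuclear norm at most $2\sqrt{b\tr Y'_-}$. Adding $Y'-Y$ to both sides gives \eqref{pospart}.
\end{proof}

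Let $\mathcal G$ be the compact set of orthogonal projections on $\C^n\oplus\C^n$ of the form
\[
P=\begin{bmatrix}P_1&T\\T^*&P_2\end{bmatrix},\qquad P_1\le\tfrac12I\le P_2 .
\]

\begin{lemma}\label{lem:sign}
For all $\sigma\in\Pos_n$ and $w\in\C^{n\times n}$ there is $P\in\mathcal G$ with $\gap(P,M(\sigma,w))=0$.
\end{lemma}
\begin{proof}
Consider the convex set of matrices $\left[\begin{smallmatrix}S_1&z\\z^*&-S_2\end{smallmatrix}\right]$ with $S_1,S_2$ positive definite and $z$ arbitrary. These are the quasidefinite matrices of \cite{Van}. Each is invertible, and its inverse has diagonal blocks $(S_1+zS_2^{-1}z^*)^{-1}$ and $-(S_2+z^*S_1^{-1}z)^{-1}$. The set is therefore preserved by $Y\mapsto(Y+Y^{-1})/2$. The iterates of this map converge to $\operatorname{sign}Y$, so the negative spectral projection $(I-\operatorname{sign}Y)/2$ belongs to $\mathcal G$. Apply this to $Y=M(\sigma,w)+\epsilon\diag(I,-I)$, and take a convergent subsequence of the projections as $\epsilon\downarrow0$.
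\end{proof}

\begin{proof}[Proof of the proposition]
Write
\[
L=F_\mu(\sigma',y'),\qquad\delta=L-\Psi(\mu),\qquad\eta=\sqrt{L\delta},\qquad s=\sigma'-\sigma,\qquad v=y'-y .
\]
Note that $0\le\delta\le\eta$.

We begin with the optimality conditions. By Lemma \ref{lem:sign}, for positive semidefinite $\sigma$,
\[
\tr M(\sigma,w)_-=\max_{P\in\mathcal G}\big(-\tr(P_1\sigma)-2\langle T,w\rangle_\R\big),\qquad
\tr(\re y)_-=\max_Q\big(-\langle Q,y\rangle_\R\big),
\]
where $Q$ ranges over the orthogonal projections on $\C^n$. Use these maxima to extend $F_\mu$ to a finite convex function on $\Sym(\C^n)\times\C^{n\times n}$. As $(\sigma,y)$ is a minimizer over $\Pos_n\times\C^{n\times n}$, there is a subgradient at this point of the form $(K,0)$ with $K\ge0$ and $K\sigma=0$. Subdifferentials of finite convex functions add, and the subdifferential of a maximum over a compact family of affine functions is the convex hull of the active gradients \cite[Chapter D]{HUL}. Hence there are random variables $X,P,Q$, taking finitely many values, such that $X$ has law $\mu$, $P\in\mathcal G$,
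\[
\gap(P,M(\sigma,y-X))=0,\qquad\gap(Q,\re y)=0,
\]
and
\begin{equation}\label{kkt}
K=\tfrac14I-\E P_1\ge0,\qquad K\sigma=0,\qquad \E T=-\tfrac1{32}\E Q .
\end{equation}
Let $M'=M(\sigma',y'-X)$, $b=\gap(P,M')$ and $b_0=\gap(Q,\re y')$. Write each trace of a negative part in \eqref{program} as a gap minus a linear term. Subtracting the values at the two points and using \eqref{kkt}, we find
\begin{equation}\label{excess}
\delta=\E b+\tfrac1{16}\E b_0+\tr(K\sigma').
\end{equation}
All three terms are nonnegative.

Put $V=M(s,v)=M'-M(\sigma,y-X)$. The commutator $PV-VP=PVP^\perp-P^\perp VP$ has upper right block
\begin{equation}\label{block}
W=P_1v-vP_2-sT
\end{equation}
and lower left block $-W^*$. Deleting the two diagonal blocks does not increase the nuclear norm, so $2\|W\|_1\le\|PV-VP\|_1\le2\|PVP^\perp\|_1$. By \eqref{corner}, \eqref{excess} and \eqref{coercive},
\begin{equation}
\E\|W\|_1\le\sqrt{\E b\;\E\|M'\|_1}\le2\eta .
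\end{equation}

We use \eqref{block} twice. First take its expectation. We have $\E P_2\ge\frac12I$, while \eqref{kkt} gives $0\le\E P_1\le\frac14I$ and $\|\E T\|_\infty\le\frac1{32}$. Therefore
\[
\tfrac12\|v\|_1\le\|v\,\E P_2\|_1\le\tfrac14\|v\|_1+\tfrac1{32}\|s\|_1+2\eta,
\]
that is,
\begin{equation}\label{vbound}
\|v\|_1\le\tfrac18\|s\|_1+8\eta .
\end{equation}
Second, rewrite \eqref{block} as $sT=(P_1-\frac12I)v-v(P_2-\frac12I)-W$, which shows that $\|sT\|_1\le\|v\|_1+\|W\|_1$. Since $P^2=P$ we have $TT^*=P_1-P_1^2$. Thus $\|T\|_\infty\le\frac12$, and $2TT^*\ge P_1$ because $P_1\le\frac12I$. It follows that $2\E(TT^*)+K\ge\frac14I$. Moreover $sK=\sigma'K$ and $K^2\le\frac14K$, so
\[
\|sK\|_1\le\sqrt{\tr\sigma'\,\tr(K^2\sigma')}\le\sqrt{4L\cdot\delta/4}=\eta .
\]
Consequently
\begin{equation}\label{sbound}
\tfrac14\|s\|_1\le\big\|s\big(2\E(TT^*)+K\big)\big\|_1\le\E\|sT\|_1+\eta\le\|v\|_1+3\eta .
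\end{equation}
Substituting \eqref{sbound} into \eqref{vbound} gives $\|v\|_1\le19\eta$.

Finally apply \eqref{pospart} to the projection $Q$ and the matrices $\re y$, $\re y'$, and take expectations. Since $\E b_0\le16\delta$ and $\tr(\re y')_-\le16L$,
\[
\|(\re y')_+-(\re y)_+\|_1\le38\eta+16\delta+32\eta\le86\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:center}}\label{pf:center}
\begin{proof}
Fix $Z\in\Pos_n$ and define
\[
\ell(\mu)=\int\|X-Z\|_1\,d\mu(X),\qquad G(\mu)=2\ell(\mu)-\Psi(\mu),\qquad\Phi_Z(\mu)=2\cdot86^2\,G(\mu)^2 .
\]
As $0\le\Psi(\mu)\le F_\mu(0,Z)=\ell(\mu)$, we have $\ell\le G\le2\ell$. Let $(\sigma,y)$ minimize $F_\mu$. By \eqref{coercive}, $\|y-Z\|_1\le2\Psi(\mu)+\ell(\mu)\le3\ell(\mu)$. Since $Z\ge0$, also $\tr(\re y)_-\le\|\re y-Z\|_1$. Hence
\begin{equation}\label{near}
\|B(\mu)-Z\|_1\le6\ell(\mu)\le6G(\mu).
\end{equation}
Together with $8\cdot86^2\le250^2$, this proves \eqref{size}.

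Now let $\mu=\sum_it_i\mu_i$. Abbreviate $G=G(\mu)$ and $G_i=G(\mu_i)$, and put $\delta_i=F_{\mu_i}(\sigma,y)-\Psi(\mu_i)\ge0$. Both $F_\mu(\sigma,y)$ and $\ell(\mu)$ are affine in $\mu$ for fixed $(\sigma,y)$, so
\begin{equation}\label{drift}
\sum_it_i\delta_i=\Psi(\mu)-\sum_it_i\Psi(\mu_i)=\sum_it_iG_i-G .
\end{equation}
The integrand in \eqref{program} equals $\frac12(\|M(\sigma,y-X)\|_1-\tr\sigma)$, which is $1$-Lipschitz in $X$. Comparing it with its value at $Z$ gives
\[
F_{\mu_i}(\sigma,y)\le\Psi(\mu)+\ell(\mu)+\ell(\mu_i)\le2G+G_i .
\]
If $G_i\le2G$, then Proposition \ref{prop:growth} for the measure $\mu_i$ yields $\|B(\mu_i)-B(\mu)\|_1^2\le86^2\cdot4G\delta_i$. If $G_i>2G$, then \eqref{near} yields $\|B(\mu_i)-B(\mu)\|_1\le6(G_i+G)\le18(G_i-G)$. In both cases
\[
\|B(\mu_i)-B(\mu)\|_1^2\le2\cdot86^2\big((G_i-G)^2+2G\delta_i\big).
\]
By \eqref{drift}, the last bracket has weighted average $\sum_it_iG_i^2-G^2$. This proves \eqref{variance}.
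\end{proof}

\section{Proofs for Section \ref{sec:extension}}

\subsection{Proof of Proposition \ref{prop:extend}}\label{pf:extend}
\begin{proof}
Let $f:E\to\K$ be $L$-Lipschitz and fix $e_0\in E$. The value at $u$ of any admissible extension lies in the compact set $\{X\in\K:\|X-f(e_0)\|\le\Gamma L\|u-e_0\|\}$. By Tychonoff's theorem it suffices to extend $f|_{E\cap V}$ to $V$ for each finite $V\subset\mathcal H$ containing $e_0$. We may thus assume that $E\subset V$ are finite.

For symmetric weights $c_{uv}>0$ on $V\times V$ and a map $h$ from $V$ to a normed space, let $\mathcal E(h)=\sum_{u,v}c_{uv}\|h(u)-h(v)\|^2$. It is enough to find, for each choice of weights, an extension $g:V\to\K$ with
\begin{equation}\label{energy}
\mathcal E(g)\le\Gamma^2L^2\,\mathcal E(\mathrm{id}).
\end{equation}
Indeed, consider the symmetric arrays that dominate $(\|g(u)-g(v)\|^2)_{u,v}$ entrywise for some extension $g$. They form a closed convex set, stable under increasing entries. If $(\Gamma^2L^2\|u-v\|^2)_{u,v}$ were outside it, a strictly separating functional would give nonnegative weights for which \eqref{energy} fails for all $g$ by a fixed margin. Adding a small constant would make these weights positive and preserve the failure.

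Fix the weights and put $c_u=\sum_vc_{uv}$. Let $(\xi_t)$ be the Markov chain on $V$ with transition probabilities $c_{uv}/c_u$. Let $\tau_0$ and $\tau$ be the first times $t\ge0$ and $t\ge1$, respectively, at which $\xi_t\in E$. Both have finite expectation. Reversing paths shows that
\[
\sum_{e\in E}c_e\,\mathbb P_e(\xi_t=u,\ t<\tau)=c_u\,\mathbb P_u(\tau_0=t).
\]
The right side sums over $t\ge0$ to $c_u$. Hence for every $h$
\begin{equation}\label{excursion}
\mathcal E(h)=\sum_{e\in E}c_e\,\E_e\sum_{t=0}^{\tau-1}\|h(\xi_{t+1})-h(\xi_t)\|^2 .
\end{equation}

Let $\mu_u$ be the law of $f(\xi_{\tau_0})$ for the chain started at $u$, and set $g(u)=B(\mu_u)$. Then $g$ extends $f$, and $\mu_u=\sum_v(c_{uv}/c_u)\mu_v$ for $u\notin E$. Start the chain at $e\in E$ and take $Z=f(e)$. By \eqref{size} the term $t=0$ in \eqref{excursion}, with $h=g$, is at most $\Phi_Z(\mu_{\xi_1})$. By \eqref{variance} each term with $1\le t<\tau$ is at most $\Phi_Z(\mu_{\xi_{t+1}})-\Phi_Z(\mu_{\xi_t})$ in conditional expectation. The sum telescopes, and $\mu_{\xi_\tau}$ is the point mass at $f(\xi_\tau)$. Using \eqref{size} again,
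\[
\mathcal E(g)\le\Gamma^2\sum_{e\in E}c_e\,\E_e\|f(\xi_\tau)-f(e)\|^2\le\Gamma^2L^2\sum_{e\in E}c_e\,\E_e\|\xi_\tau-e\|^2 .
\]
Finally let $h(u)=\E_u\xi_{\tau_0}\in\mathcal H$. By \eqref{excursion} and the orthogonality of martingale increments, the last sum equals $\mathcal E(h)$. The map $h$ is harmonic off $E$ and is the identity on $E$. It therefore minimizes $\mathcal E$ among the maps $V\to\mathcal H$ that fix $E$, and $\mathcal E(h)\le\mathcal E(\mathrm{id})$. This proves \eqref{energy}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extension}}\label{pf:extension}
\begin{proof}
Claim (i) follows from Theorem \ref{thm:center} and Proposition \ref{prop:extend}. For (ii), fix a state $\rho_0$ of rank one and define $\nu:\Pos_n\to\Den_n$ by
\begin{equation}\label{normalize}
\nu(X)=\begin{cases}X+(1-\tr X)\rho_0,&\tr X\le1,\\ X/\tr X,&\tr X\ge1.\end{cases}
\end{equation}
This map fixes $\Den_n$ and is $2$-Lipschitz on each of the two pieces. Splitting a segment where it meets $\Den_n$ shows that it is $2$-Lipschitz on $\Pos_n$. Compose it with the extension from (i).

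For (iii), compress $f$ to the span of the first $n$ vectors of an orthonormal basis, and let $g_n$ be the extension given by (i). For each $u$ the sequence $g_n(u)$ is bounded in the trace class, which is the dual of the compact operators. Let $g(u)$ be its weak* limit along a fixed free ultrafilter. Then $g(u)\ge0$, $g=f$ on $E$, and $g$ is $250L$-Lipschitz by lower semicontinuity of the norm. For density operators, compose with \eqref{normalize} as before.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noretract}}\label{pf:noretract}
\begin{proof}
Fix $J$, let $n\ge J(1+8^J)$, and write $\Pi=\Pi_n$ and $L=L_n$. After averaging over $U(n)$ we may assume that $\Pi$ commutes with unitary conjugation. Let the spectrum of $Y$ consist of simple eigenvalues $-2^j$ and eigenvalues $2^i$ of multiplicity at least $8^J$, for $1\le i,j\le J$. Choose corresponding unit eigenvectors $v_j$ and $u_i$.

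By equivariance $\Delta=\Pi(Y)-Y$ is scalar on each eigenspace of $Y$, say $\Delta v_j=c_jv_j$ and $\Delta u_i=d_iu_i$. Positivity gives $c_j\ge2^j$. From $\|\Pi(Y)-Y_+\|_1\le L\tr Y_-\le2^{J+1}L$ we get $|d_i|\le2L\,4^{-J}$. Put
\[
K=\sum_{i,j}k_{ij}u_iv_j^*,\qquad k_{ij}=\frac{2^j/c_j}{2^i+2^j}\le1 .
\]
Conjugating $Y$ by $e^{t(K-K^*)}$ and letting $t\to0$ shows that $\|[K,\Delta]\|_1\le(L+1)\|[K,Y]\|_1$. The commutator $[K,Y]$ has rank one and norm at most $J$. The commutator $[K,\Delta]$ has entries $2^j/(2^i+2^j)-k_{ij}d_i$. Summing absolute values of entries, it is within $3J+L$ in nuclear norm of the $J\times J$ upper triangular matrix of ones. That matrix has singular values $\big(2\sin\frac{(2k-1)\pi}{4J+2}\big)^{-1}$, $1\le k\le J$, whose sum is at least $cJ\log J$. Thus $c\log J\le2L+4$, and $J$ was arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rank}}\label{pf:rank}
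\begin{proof}
If $n\le R$ take the identity. Otherwise put $N=R+1$ and $q=N-r$, so that $\kappa=N/q$. With eigenvalues in decreasing order, let
\[
t(X)=\frac1q\sum_{i=r+1}^N\lambda_i(X)\ge\lambda_N(X).
\]
This function vanishes on $S^{r,0}(\C^n)$. The inequality $\|\lambda(X)-\lambda(Y)\|_p\le\|X-Y\|_p$ \cite[Chapter III]{Bhatia} gives $|t(X)-t(Y)|\le q^{-1/p}\|X-Y\|_p$.

Fix a smooth compactly supported $\zeta:\R\to[0,1]$ equal to $1$ on $[0,1]$, and let $\chi(u)=u\zeta(u)$. Put $\varphi_t(u)=u-t\chi(u/t)$ for $t>0$, and $\varphi_0(u)=u$. On $[0,\infty)$ the function $\varphi_t$ is nonnegative and vanishes on $[0,t]$. Also $|\varphi_t-\varphi_{t'}|\le C|t-t'|$, since $\chi(u)-u\chi'(u)$ is bounded. Fourier inversion of $\chi$ and the bound $\|e^{iX}-e^{iY}\|_p\le\|X-Y\|_p$ show that $\|\varphi_t(X)-\varphi_t(Y)\|_p\le C\|X-Y\|_p$ for all $t$.

The map $\Theta(X)=\varphi_{t(X)}(X)$ takes values in $S^{R,0}(\C^n)$ and fixes $S^{r,0}(\C^n)$. Suppose that $t(X)\ge t(Y)$. Then $\varphi_{t(X)}(Y)-\varphi_{t(Y)}(Y)$ has rank at most $R$, and so
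\[
\|\Theta(X)-\Theta(Y)\|_p\le C\|X-Y\|_p+CR^{1/p}|t(X)-t(Y)|\le2C\kappa^{1/p}\|X-Y\|_p .
\]

For $p=2$ we use instead $\Theta(X)=(X-t(X)I)_+$. Write $X=\sum_k(\lambda_k-\lambda_{k+1})Q_k$, where $Q_k$ projects onto the first $k$ eigenvectors and $\lambda_{n+1}=0$. Write $Y$ in the same way with $\lambda'_l$ and $Q'_l$. Then
\[
\|X-Y\|_2^2=\|\lambda-\lambda'\|_2^2+2\sum_{k,l}(\lambda_k-\lambda_{k+1})(\lambda'_l-\lambda'_{l+1})\big(\min(k,l)-\tr(Q_kQ'_l)\big).
\]
Every factor in the double sum is nonnegative. The map $\Theta$ keeps the projections and does not increase the gaps between eigenvalues, so it does not increase this sum. For the first term, let $h=\lambda-\lambda'$ and let $\bar h$ be the mean of $h_{r+1},\dots,h_N$. After applying $\Theta$ that term is at most
\[
\sum_{i\le r}(h_i-\bar h)^2+\sum_{r<i\le N}(h_i-\bar h)^2
\le\Big(\kappa\sum_{i\le r}h_i^2+\kappa q\bar h^2\Big)+\kappa\Big(\sum_{r<i\le N}h_i^2-q\bar h^2\Big)\le\kappa\|h\|_2^2 .
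\]
Here we used $(h_i-\bar h)^2\le(1+r/q)h_i^2+(1+q/r)\bar h^2$ and $\kappa\ge1$. Hence $\Theta$ is $\sqrt\kappa$-Lipschitz.
\end{proof}

\section{Proofs for Section \ref{sec:synthesis}}

\subsection{Proof of Proposition \ref{prop:universal}}\label{pf:universal}
\begin{proof}
If $\Lambda$ has the stated property, applying it to $\beta(x)\mapsto\sqrt{a_{0,p}}\,xx^*$ shows that $\Lambda_p(r,R)\le\Lambda$.

Conversely, let $f$ be $1$-Lipschitz. By the Arzel\`a--Ascoli theorem it suffices to treat a finite domain $\{u_1,\dots,u_k\}$, and to find for each $\Lambda>\Lambda_p(r,R)$ a $\Lambda$-Lipschitz map $g:\R^d\to S^{R,0}(\C^n)$ with $g(u_i)$ arbitrarily close to $f(u_i)$. Write $f(u_i)=x_ix_i^*$ with $x_i\in\C^{n\times r}$, and fix $0<\theta<1$. Put $n'=n+kr$ and
\[
z_i=\begin{bmatrix}\theta x_i\\ \epsilon\,e_i\otimes I_r\end{bmatrix}\in\C^{n'\times r},\qquad Y_i=z_iz_i^*,
\]
where $e_1,\dots,e_k$ is the standard basis of $\C^k$. Choose $\epsilon>0$ so small that $\|Y_i-Y_j\|_p<\|u_i-u_j\|_2$ for $i\ne j$.

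The matrix $z=[z_1|\cdots|z_k]$ is injective. By Sylvester's law of inertia, $\sum_ic_iY_i$ has $r$ positive eigenvalues for each positive $c_i$, and $r$ negative eigenvalues for each negative $c_i$. Thus the $Y_i$ are linearly independent, and the space $\mathcal W=\{\sum_ic_iY_i:\sum_ic_i=0\}$ meets $S^{r,r}(\C^{n'})$ only in multiples of the differences $Y_i-Y_j$.

Choose a linear map $\mathcal A_0:\Sym(\C^{n'})\to\R^d$ with $\mathcal A_0Y_i=u_i$, and a linear map $\mathcal A_1$ into a Euclidean space with kernel $\mathcal W$. The compact set
\[
\{X\in S^{r,r}(\C^{n'}):\|X\|_p=1,\ \|\mathcal A_0X\|_2\le1\}
\]
is disjoint from $\mathcal W$. After rescaling $\mathcal A_1$ we have $\|\mathcal A_1X\|_2\ge1$ on this set. Choose also a positive definite $H$ with $z^*Hz=I$, so that $\tr(HY_i)=r$ for every $i$. Let $A_1,\dots,A_m$ represent the coordinates of the map
\[
X\mapsto\big(\mathcal A_0X,\ \mathcal A_1X,\ t\tr(HX)\big).
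\]
For large $t$ their sum is positive definite. They then form a frame for $\C^{n'\times r}$, and $a_{0,p}\ge1$ because every difference $xx^*-yy^*$ lies in $S^{r,r}(\C^{n'})$. Moreover $\beta(z_i)=(u_i,b)$ with $b$ independent of $i$.

Let $\omega$ be a synthesis map of rank $R$ satisfying \eqref{synthesis}, and let $g(u)$ be the upper left $n\times n$ block of $\omega(u,b)$. Then $g$ is $\Lambda$-Lipschitz, takes values in $S^{R,0}(\C^n)$, and has $g(u_i)=\theta^2f(u_i)$. Let $\theta\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:synthesis}}\label{pf:synthesis}
\begin{proof}
We start with the upper bounds. For $1\le p\le2$, extend $\beta(x)\mapsto xx^*$ to a map $\R^m\to\Pos_n$. By Theorem \ref{thm:extension} this costs a factor $250$ when $p=1$. By Propositions \ref{prop:mean} and \ref{prop:extend} it costs $(p-1)^{-1/2}$ when $p>1$. Composing with the map of Proposition \ref{prop:rank} gives the upper bounds in (i)--(iii). For $p>2$, matrices of rank at most $2r$ satisfy $\|X\|_2\le(2r)^{1/2-1/p}\|X\|_p$, whence $a_{0,p}\le(2r)^{1-2/p}a_{0,2}$. As $\|\cdot\|_p\le\|\cdot\|_2$, the synthesis map from (ii) gives the upper bound in (iv).

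For the lower bounds write $\Lambda=\Lambda_p(r,R)\ge1$ and $N=R+1$. We use the following observation:
\begin{equation}\label{kakutani}
\text{if }g:\Den_N\to S^{R,0}(\C^N)\text{ is continuous, then }g(\rho)\rho=0\text{ for some }\rho\in\Den_N .
\end{equation}
Indeed, $g(\rho)$ is singular, so the convex set $\{\rho'\in\Den_N:g(\rho)\rho'=0\}$ is nonempty. This correspondence has closed graph, and Kakutani's theorem provides a fixed point. For $X\in\Pos_N$, let $X_r$ be obtained by keeping the $r$ largest eigenvalues in a spectral decomposition. The discarded eigenvalues are the smallest $N-r$ out of $N$, so $\|X-X_r\|_p\le\kappa^{-1/p}\|X\|_p$.

To prove (ii), use Proposition \ref{prop:universal} to extend the identity of $S^{r,0}(\C^N)$ to a $\Lambda$-Lipschitz map $g:\Sym(\C^N)\to S^{R,0}(\C^N)$. Take $\rho$ from \eqref{kakutani} and put $Z=(\|\rho\|_2^2/\|\rho_r\|_2^2)\rho_r$. Then $\langle Z,\rho\rangle_\R=\|\rho\|_2^2$, and so
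\[
\|Z-\rho\|_2^2=\|Z\|_2^2-\|\rho\|_2^2=\frac{\|\rho-\rho_r\|_2^2}{\|\rho\|_2^2}\,\|Z\|_2^2\le\frac{\|Z\|_2^2}{\kappa}.
\]
On the other hand $g(Z)=Z$ and $g(\rho)Z=0$, so $\|g(Z)-g(\rho)\|_2\ge\|Z\|_2>0$. Hence $\Lambda\ge\sqrt\kappa$.

To prove (i) and (iii), give $\Sym(\C^N)$ the Euclidean norm $|X|=\sqrt N\|X\|_2\ge\|X\|_p$. Let $\epsilon=\kappa^{-1/p}$, and let $E$ be a maximal $\epsilon$-separated subset, for $|\cdot|$, of $\Sigma=\{X\in\Pos_N:\|X\|_p=1\}$. For distinct $Y,Y'\in E$,
\[
\|Y_r-Y'_r\|_p\le|Y-Y'|+2\epsilon\le3|Y-Y'| .
\]
Thus $Y\mapsto Y_r$ extends from $E$ to a $3\Lambda$-Lipschitz map $g$ into $S^{R,0}(\C^N)$. Applying \eqref{kakutani} to $\rho\mapsto g(\rho/\|\rho\|_p)$ gives $X\in\Sigma$ with $g(X)X=0$. Choose $Y\in E$ with $|X-Y|\le\epsilon$. Then
\[
1\le\|g(X)-X\|_p\le\|g(X)-g(Y)\|_p+\|Y_r-Y\|_p+\|Y-X\|_p\le(3\Lambda+2)\epsilon\le5\Lambda\epsilon,
\]
which is the required bound.

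To prove (iv), we extend from a net and then average, a method that goes back to \cite{JL} and is used for $L_p$ targets in \cite{Naor01}. Let $d=2^r$, and let $a\in\R^{d\times r}$ have as its rows $a_i$ all the vectors of $d^{-1/2}\{\pm1\}^r$. Then $a^*a=I_r$. Give $\R^d$ the norm $|u|=\|u\|_2/(2\sqrt d)$, so that for $u,v\in\{\pm1\}^d$ the number $|u-v|^2$ is the fraction of coordinates in which they differ. On this cube define
\[
z_u=\begin{bmatrix}\diag(u)a\\ I_r\end{bmatrix},\qquad f(u)=z_uz_u^*\in S^{r,0}(\C^{d+r}).
\]
Khintchine's inequality states that for $k\ge2$ the $L^k$ norm of a real linear combination of independent signs is at most $\sqrt k$ times its $L^2$ norm. With H\"older's inequality it gives
\[
\|z_u-z_v\|_\infty=\|\diag(u-v)a\|_\infty\le2\sqrt k\,|u-v|^{1-2/k}.
\]
Take $k=2+2\log r$, so that $r^{2/k}\le e$. Since $\|z_u\|_\infty=\sqrt2$ and $z_u-z_v$ has rank at most $r$,
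\[
\|f(u)-f(v)\|_p\le L\max(|u-v|,1/r),\qquad L=4\sqrt2\,e\sqrt k\;r^{1/p}.
\]
Restrict $f$ to a maximal $1/r$-separated subset of the cube, and extend it to a $\Lambda L$-Lipschitz map $g$ by Proposition \ref{prop:universal}. Then $\|g(u)-f(u)\|_p\le2\Lambda L/r$ on the whole cube.

Let $h(u)$ be the upper right $d\times r$ block of $g(u)$, with rows $h_i(u)$. The corresponding block of $f(u)$ is $\diag(u)a$, which has $r$ singular values equal to $1$. Therefore
\[
r-2\Lambda L\le\langle\diag(u)a,h(u)\rangle_\R=\sum_{i=1}^du_i\langle a_i,h_i(u)\rangle_\R .
\]
Changing the sign of $u_i$ moves $u$ by $d^{-1/2}$, and so moves $h_i(u)$ by at most $\Lambda Ld^{-1/2}$ in Euclidean norm. As $\|a_i\|_2=\sqrt{r/d}$, the average of the $i$th term over the cube is at most $\Lambda L\sqrt r/(2d)$. Hence $r\le\Lambda L(2+\frac12\sqrt r)$. This gives $\Lambda\ge2\sqrt r/(5L)$, which proves (iv).
\end{proof}

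\subsection{Proof of Corollary \ref{cor:states}}\label{pf:states}
\begin{proof}
By Theorem \ref{thm:extension}, the inverse of $\gamma$ extends to a $250a^{-1/2}$-Lipschitz map $\R^m\to\Pos_n$. Compose it with the map of Proposition \ref{prop:rank} for $R=2r-1$, where $\kappa=2$. Then compose with the map \eqref{normalize}, which is $2$-Lipschitz and raises the rank by at most one. Both of these maps fix $\mathcal S$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BD} {\sc R.~Balan and C.~B. Dock}, {\em Lipschitz analysis of generalized phase retrievable matrix frames}, arXiv:2109.14522, (2021).
\bibitem{BZ} {\sc R.~Balan and D.~Zou}, {\em On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem}, Linear Algebra Appl., 496 (2016), pp.~152--181.
\bibitem{Ball} {\sc K.~Ball}, {\em Markov chains, Riesz transforms and Lipschitz maps}, Geom. Funct. Anal., 2 (1992), pp.~137--172.
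\bibitem{BCL} {\sc K.~Ball, E.~A. Carlen, and E.~H. Lieb}, {\em Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math., 115 (1994), pp.~463--482.
\bibitem{Bhatia} {\sc R.~Bhatia}, {\em Matrix Analysis}, Springer, 1997.
\bibitem{Cha} {\sc P.~Chaudhuri}, {\em On a geometric notion of quantiles for multivariate data}, J. Amer. Statist. Assoc., 91 (1996), pp.~862--872.
\bibitem{CI} {\sc J.~A. Ch\'avez-Dom\'inguez and J.~I. Isu}, {\em Phase retrievability of super operators and measurements}, arXiv:2607.26474, (2026).
\bibitem{CDPW} {\sc A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk}, {\em Optimal stable nonlinear approximation}, Found. Comput. Math., 22 (2022), pp.~607--648.
\bibitem{Davies} {\sc E.~B. Davies}, {\em Lipschitz continuity of functions of operators in the Schatten classes}, J. London Math. Soc., 37 (1988), pp.~148--157.
\bibitem{HUL} {\sc J.-B. Hiriart-Urruty and C.~Lemar\'echal}, {\em Fundamentals of Convex Analysis}, Springer, 2001.
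\bibitem{Huber} {\sc P.~J. Huber}, {\em Robust estimation of a location parameter}, Ann. Math. Statist., 35 (1964), pp.~73--101.
\bibitem{JLW} {\sc Y.~Jiao, S.~Luo, and L.~Wu}, {\em The sharp scale inequality for the Schatten trace class}, arXiv:2610.21445, (2026).
\bibitem{JL} {\sc W.~B. Johnson and J.~Lindenstrauss}, {\em Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math., 26 (1984), pp.~189--206.
\bibitem{Kir} {\sc M.~D. Kirszbraun}, {\em \"Uber die zusammenziehende und Lipschitzsche Transformationen}, Fund. Math., 22 (1934), pp.~77--108.
\bibitem{MN} {\sc M.~Mendel and A.~Naor}, {\em Spectral calculus and Lipschitz extension for barycentric metric spaces}, Anal. Geom. Metr. Spaces, 1 (2013), pp.~163--199.
\bibitem{Naor01} {\sc A.~Naor}, {\em A phase transition phenomenon between the isometric and isomorphic extension problems for H\"older functions between $L_p$ spaces}, Mathematika, 48 (2001), pp.~253--271.
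\bibitem{Naor26} {\sc A.~Naor}, {\em De-H\"oldering factorization}, arXiv:2609.07564, (2026).
\bibitem{OAI} {\sc OpenAI}, {\em Metric Markov cotype two of $\ell_1$}, preprint, github.com/openai/math, (2026).
\bibitem{SX} {\sc M.~Sun and Z.~Xu}, {\em Optimal condition numbers in low-rank positive semidefinite matrix sensing}, arXiv:2608.22418, (2026).
\bibitem{Van} {\sc R.~J. Vanderbei}, {\em Symmetric quasidefinite matrices}, SIAM J. Optim., 5 (1995), pp.~100--113.
\end{thebibliography}
\end{document}
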